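\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Dimension-Free Recovery Bounds for Variational Autoencoders with Gaussian Autoregressive Priors in Nonlinear Blind Source Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dimension-Free Recovery Bounds for Autoregressive Variational Autoencoders}
\institute{}
\maketitle

\begin{abstract}
Identifiability theorems for nonlinear blind source separation concern models that fit the data exactly, which trained models never do. We prove that for autoregressive variational autoencoders an approximate fit suffices. At each spatio-temporal location, the standardized latent components are recovered up to an isometry, with a squared error bounded by a constant times the sum of three terms: the gap in the evidence lower bound, the error of the best supervised estimator, and the non-Gaussianity of the innovations. The constant does not depend on the dimension, the networks or the mixing, which may be noisy and non-invertible. We assume additive innovations, regularity conditions that hold for nonstationary Gaussian autoregressions with predictable components, a code dimension at least the number of components, and a Gaussian prior whose covariance does not depend on past observations. For Gaussian components, noiseless injective mixing and unrestricted networks, we also find the exact optimum for every code dimension, and show that a small code selects the most predictable components. If the dimensions match and the lag-one coefficients are bounded, nonzero and separated, the isometry is close to a signed permutation. Nonstationary variances alone admit no such bound.
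\end{abstract}

\section{Introduction}

Multivariate spatio-temporal data consist of vectors $x(s,t)$ recorded at sites $s$ and times $t$. Blind source separation (BSS) simplifies their analysis by writing $x=f(z)$, possibly with noise, where the components of $z(s,t)\in\R^P$ can be modeled one at a time. When $f$ is nonlinear, independence alone does not determine $z$ \cite{HP99}. Identifiability can be restored by temporal or spatial dependence \cite{HM17,Halva21,Halva24}, by nonstationarity \cite{Khemakhem20}, or, up to an isometry, by additive noise in the latent dynamics \cite{Hasan22}.

Sipil\"a, Nordhausen and Taskinen \cite{Sipila25} combine these ideas. Their components are nonstationary autoregressive (AR) processes,
\begin{align}
z_i(s,t)=\mu_i(s,t)+\sum_{r=1}^R\gamma_{i,r}(s,t)\bigl(z_i(s,t-r)-\mu_i(s,t-r)\bigr)+\sigma_i(s,t)\,\xi_i(s,t),
\label{eq:ar}
\end{align}
and their estimator, iVAEar, is a variational autoencoder with a Gaussian AR prior, trained by maximizing an evidence lower bound (ELBO). Like the other results just cited, their theorems compare two models with exactly the same distribution. In practice the optimization stops early, the sample is finite, the noise and the innovations are misspecified, and $P$ is read from a plot of the ELBO. What a user needs to know is whether a good ELBO implies good components. This does not follow from identifiability, since identifiable models with almost the same distribution can have very different representations \cite{Nielsen25}.

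The quantitative results known to us are of two kinds. The first kind restricts the maps, through smoothness and invertibility \cite{Lyu22,Jiang26} or through near-isometry and bi-Lipschitz conditions \cite{Buchholz24,Nelson26}. The second kind allows arbitrary maps and expands them in Hermite polynomials \cite{Lancaster58,Sprekeler14}. In this way \cite{Klindt26} obtains exact and approximate recovery for Gaussian components with a common autocorrelation, and \cite{Han25} treats canonical correlation analysis when the smallest canonical correlation exceeds the square of the largest. Both take the code dimension equal to $P$ and the mixing injective and noiseless. For such correlation criteria a spectral restriction is unavoidable. With AR(1) coefficients $0.9$ and $0.5$, the function $z_1^2$ has autocorrelation $0.81$ and is preferred to $z_2$.

In this paper, we show that the ELBO needs neither kind of restriction. Suppose that the latent process satisfies the regularity conditions of Definition~\ref{def:regular}, that the code has at least $P$ coordinates, and that the covariance of the Gaussian prior does not depend on the past. Then, at each location and up to an isometry,
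\[
\text{recovery error}\ \le\ \text{constant}\times(\text{ELBO gap}+\text{supervised error}+\text{non-Gaussianity}).
\]
The constant depends only on two regularity parameters of the latent process. As it does not depend on $P$, a small gap \emph{per component} is enough, even if the total divergence between the model and the data is large. For Gaussian components under noiseless injective mixing, we also determine the optimal ELBO for every code dimension.

The proofs rest on one observation. Revealing side information about the past does not increase the gap, and suitable side information makes all latent directions almost equally predictable. Linear functions then dominate nonlinear ones, and the resulting local isometries can be shown to agree. The conditioning is borrowed from stochastic localization \cite{Eldan13}, and the passage from local to global isometries is modeled on geometric rigidity estimates \cite{FJM02}.

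Section~2 gives the model and the two main theorems. Section~3 derives component-wise and finite-sample guarantees for iVAEar, Section~4 contains examples, and Section~5 concludes. The proofs are in the appendices.

\section{Autoregressive latent component model and stable identifiability}

In this section, we fix a location $(s,t)$ and drop it from the notation. All distributions and all networks may change arbitrarily with the location. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|X\|=(\E|X|^2)^{1/2}$. Differential entropy is denoted by $h$ and mutual information by $I$. All random elements take values in standard Borel spaces.

Put $\zeta_i=(z_i-\mu_i)/\sigma_i$. Then \eqref{eq:ar} takes the form
\begin{align}
\zeta=w+\xi,
\label{eq:model}
\end{align}
where the \emph{predictable part} $w$ is a function of the latent past. Let $x^-$ denote the past observations that are given to the model. We assume that $\xi$ has mean zero and identity covariance and is independent of $(w,x^-)$. We also assume that $x$ is conditionally independent of $(w,x^-)$ given $\zeta$. This holds if $x=f(z,e)$ for any measurable $f$, where the noise $e$ is independent over time and independent of the latent field. The results of this section use only \eqref{eq:model}, unless \eqref{eq:ar} is mentioned. Thus $w$ may depend nonlinearly on the past, on other components and on other sites.

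\begin{definition}
An \emph{autoencoder} with code dimension $d$ consists of an encoder $q(dy|x)$, a decoder $\hat p(dx|y)$ and a prior $N(\hat m(x^-),\Id)$ on $\R^d$. Here $q$ and $\hat p$ are Markov kernels, $\hat m$ is measurable, and the code $y\sim q(\cdot|x)$ satisfies $\|y\|<\infty$. Its \emph{gap} is
\begin{align}
\eps=\E\,\KL\Bigl(p(dx|x^-)\,q(dy|x)\ \Big\|\ N(dy;\hat m(x^-),\Id)\,\hat p(dx|y)\Bigr).
\end{align}
For $d\ge P$, its \emph{recovery error} is
\begin{align}
\cR=\min_{O,c}\Bigl\{\|O^\top(y-c)-\zeta\|^2+\|\hat m(x^-)-c-Ow\|^2\Bigr\},
\end{align}
where $c\in\R^d$ and $O$ ranges over the $d\times P$ matrices with orthonormal columns.
\label{def:ae}
\end{definition}

When densities exist, $\eps=\E\log p(x|x^-)-\E(\mathrm{ELBO})$, so maximizing the ELBO means minimizing $\eps$. The definition also covers invertible deterministic encoders, for which $\eps$ is the loss in log-likelihood. A prior covariance that depends only on the location is reduced to $\Id$ by rescaling the code. In iVAEar the prior variances depend only on the location, and the prior mean is computed from the encoder means of earlier observations. Hence iVAEar is an autoencoder in this sense.

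The first term of $\cR$ measures how well the components are recovered. The second measures how well they are forecast, and also how close the prior mean is to a constant in the $d-P$ superfluous directions. Every autoencoder satisfies $\cR\ge b$, where
\begin{align}
b=\|\zeta-\E(\zeta|x)\|^2+\|w-\E(w|x^-)\|^2
\end{align}
is the \emph{supervised error}, attained by someone who knows the true model. In \eqref{eq:ar}, $b=0$ if the mixing is injective and noiseless and $x^-$ contains the last $R$ observations.

\begin{definition}
The model \eqref{eq:model} is \emph{$(L,\kappa)$-regular} if the following hold:
\begin{enumerate}[label=(\roman*)]
\item $w$ has a density $e^{-V}$ on $\R^P$ with $V\in C^2$ and $-L\,\Id\preceq\nabla^2V\preceq L\,\Id$.
\item $w$ satisfies the Poincar\'e inequality $\Var\,g(w)\le\kappa\,\E|\nabla g(w)|^2$ for all locally Lipschitz $g$.
\item $\xi$ has a positive $C^1$ density whose Fisher information matrix satisfies $F\preceq(1+L)\Id$.
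\end{enumerate}
The \emph{non-Gaussianity} of the innovations is $\nu=\tr F-P$.
\label{def:regular}
\end{definition}

We have $\nu\ge0$, with equality exactly for Gaussian innovations. For independent components, the conditions can be checked one component at a time, so $L$ and $\kappa$ do not grow with $P$. For independent Gaussian AR components, let $\lambda_i=\Var(w_i)$. If all $\lambda_i$ are positive, the model is regular with $L=1/\min_i\lambda_i$, $\kappa=\max_i\lambda_i$ and $\nu=0$. A stationary AR(1) component has $\lambda_i=\gamma_i^2/(1-\gamma_i^2)$. The main result is the following.

\begin{theorem}
There is an absolute constant $C$ such that, for every $(L,\kappa)$-regular model and every autoencoder with $d\ge P$,
\begin{align}
\cR\le C(1+L)^2(1+\kappa)^2\,(\eps+b+\nu).
\end{align}
\label{thm:main}
\end{theorem}

The theorem requires no nonstationarity, no relation between the AR coefficients of different components, and no knowledge of the noise distribution. Both sides may be divided by $P$, so the error per component is controlled by the gap per component. The term $\nu$ gives a quantitative answer, near the Gaussian case, to the question raised in \cite{Sipila25} about robustness to other innovation distributions. The next proposition shows that in two basic cases the gap can be made as small as the other two terms.

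\begin{proposition}
Consider a regular model, let $d\ge P$, and let $\eps_{\min}$ be the infimum of the gap over all autoencoders with code dimension $d$.
\begin{enumerate}[label=(\roman*)]
\item If $x$ is an injective function of $\zeta$ and $w$ is a function of $x^-$, then $\eps_{\min}\le\nu/2$.
\item If $w$ and $\xi$ are Gaussian, then $\eps_{\min}\le2b$, whatever the mixing and the noise.
\end{enumerate}
\label{prop:attain}
\end{proposition}

In case (ii), every autoencoder whose ELBO is within $\delta$ of the best possible value therefore satisfies
\[
b\le\cR\le C(1+L)^2(1+\kappa)^2(3b+\delta).
\]
Blind recovery is then as accurate as supervised recovery, up to a dimension-free factor.

We next consider dimension reduction, where the code is too small to describe all the dynamics in the data. The part to be discarded need not be Gaussian, autoregressive or finite-dimensional.

\begin{theorem}
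Let $(z^-,\zeta)$ and $(n^-,n)$ be two independent pairs, describing the past and present of a signal and of a nuisance process. Assume the following:
\begin{enumerate}[label=(\roman*)]
\item $x$ is an injective function of $(\zeta,n)$, and $x^-$ is an injective function of $(z^-,n^-)$.
\item $\zeta=w+\xi\in\R^P$, where $\xi\sim N(0,\Id)$ is independent of $z^-$, and $w$ is a function of $z^-$ that is Gaussian with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_P>0$.
\item $\eps_*=I(n^-;n)$ is finite, and $\Var\,\E(g(n)|n^-)\le\rho_*\Var\,g(n)$ for all square-integrable $g$, where $\rho_*\le\rho=\lambda_P/(1+\lambda_P)$.
\end{enumerate}
Then the minimal gap over autoencoders with $d=P$ equals $\eps_*$ and is attained with $y=\zeta$. If $\rho_*<\rho$, then for every such autoencoder there are an orthogonal matrix $O$ and a vector $c$ with
\begin{align}
\|y-c-O\zeta\|^2\le\frac{7(1+\lambda_1)^3}{(1+\lambda_P)^2\,\bigl(\rho-\max\{\rho^2,\rho_*\}\bigr)}\,(\eps-\eps_*).
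\label{eq:reduction}
\end{align}
\label{thm:reduction}
\end{theorem}

Taking the less predictable components as the nuisance gives the optimal ELBO as a function of the code dimension.

\begin{proposition}
Let the components in \eqref{eq:ar} be independent and Gaussian, ordered so that $\lambda_1\ge\dots\ge\lambda_P>0$. Let $x=f(z)$ with $f$ injective, and let $x^-$ consist of the last $W\ge R$ observations at the site. Then the minimal gap over autoencoders with code dimension $d$ is
\begin{align}
\frac12\sum_{i>d}\log(1+\lambda_i).
\end{align}
If $d<P$ and $\lambda_d>\lambda_{d+1}$, every minimizer satisfies $y=c+O(\zeta_1,\dots,\zeta_d)^\top$ almost surely, with $O$ orthogonal.
\label{prop:curve}
\end{proposition}

The optimal ELBO is thus concave in $d$, increases strictly up to $P$, and is constant afterwards. Under these assumptions, and with unrestricted networks, this justifies locating $P$ at the knee of the curve, as is done in \cite{Sipila25}. The optimal code never contains a function such as $z_1^2$, however predictable it is. It consists of the components that linear predictability analysis \cite{Box77,Turner07} would select if $z$ were observed. In contrast, a lack of capacity generically makes the optimal encoder nonlinear for the cross-entropy loss studied in \cite{Zhou26}.

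\section{Guarantees for the autoregressive identifiable variational autoencoder}

Theorem~\ref{thm:main} leaves a rotation undetermined. In iVAEar the prior treats the coordinates separately, and we now show that this removes the rotation. Fix a site, let $d=P$, and indicate time by a subscript. After rescaling of the codes, the prior mean has the form
\begin{align}
\hat m_t=\text{const}_t+\sum_{r=1}^W B_{t,r}\,\E(y_{t-r}|x_{t-r}),\qquad B_{t,r}\text{ diagonal}.
\label{eq:prior}
\end{align}
Define the standardized lag-one coefficients of \eqref{eq:ar} by $a_{i,t}=|\gamma_{i,1}(s,t)|\,\sigma_i(s,t-1)/\sigma_i(s,t)$.

\begin{theorem}
Assume \eqref{eq:ar} and \eqref{eq:prior} with $d=P$, and let the model be $(L,\kappa)$-regular at times $0,\dots,T$. Assume that for some $\alpha,\Delta\in(0,1]$:
\begin{enumerate}[label=(\roman*)]
\item $\alpha\le a_{i,t}\le1/\alpha$, and the entries of $B_{t,1}$ are at most $1/\alpha$ in absolute value, for $t=1,\dots,T$.
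\item $T^{-1}\sum_{t=1}^T(a_{i,t}-a_{j,t})^2\ge\Delta^2$ for all $i\ne j$.
\end{enumerate}
Then there are vectors $c_t$ and signed permutation matrices $\Pi_t$, all with the same underlying permutation, such that for $t=0,\dots,T$ and an absolute constant $C$,
\begin{align}
\|y_t-c_t-\Pi_t\zeta_t\|^2\le\frac{C(1+L)^2(1+\kappa)^3\,T}{\alpha^6\Delta^2}\sum_{t'=0}^T(\eps_{t'}+b_{t'}+\nu_{t'}).
\label{eq:perm}
\end{align}
The mean absolute correlation between the matched coordinates of $y_t$ and $z_t$ is at least $1-H/P$, where $H$ is the right side of \eqref{eq:perm}.
\label{thm:perm}
\end{theorem}

Condition (ii) shows what nonstationarity contributes. If the coefficients are constant, $P$ numbers must fit into a bounded interval, so $\Delta$ is at most of order $1/P$. If they vary, $\Delta$ can be of constant order with $T$ of order $\log P$, as the words of a binary error-correcting code show. Autoregression removes the nonlinearity, and nonstationarity can make the remaining linear problem well conditioned.

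The gap can in turn be bounded from one realization of the field. Consider $N$ locations $u$ and a finite set $\Theta$ of models, for example networks with weights of finite precision. Assume that densities exist and that each $\theta\in\Theta$ has finite gaps $\eps_u(\theta)$, with average $\bar\eps(\theta)$. Let $\hat\theta$ maximize the sum of the observed ELBOs, and put $\ell_{u,\theta}=\log p(x_u|x_u^-)-\mathrm{ELBO}_\theta(x_u,x_u^-)$.

\begin{theorem}
Assume that $(x_u^-,x_u)$ is a function of a vector $Z_u$. Assume that the $Z_u$ are jointly Gaussian, with a joint covariance matrix at most $p$ times its block diagonal part. For $B>0$, let $\tau=\max_\theta N^{-1}\sum_u\E(\ell_{u,\theta}-B)_+$. Then
\begin{align}
\E\,\bar\eps(\hat\theta)\le2\min_{\theta}\bar\eps(\theta)+2\tau+\frac{2(B+2)\,p\log|\Theta|}{N}.
\label{eq:sample}
\end{align}
\label{thm:sample}
\end{theorem}

For a Gaussian latent field, $Z_u$ collects the latent values in the window at $u$, together with Gaussian variables that generate the noise. One may take $p=\max_u\sum_v\varrho_{uv}$, where $\varrho_{uv}$ is the largest canonical correlation of $Z_u$ and $Z_v$. Thus $N/p$ is an effective sample size. If $d\ge P$ and all locations are $(L,\kappa)$-regular, inserting \eqref{eq:sample} into Theorem~\ref{thm:main} bounds the expected average recovery error of the fitted model.

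\section{Examples}

\textbf{The linear rate is optimal.} Take a Gaussian model with $b=0$. For $a>0$, let $y=(1+a)\zeta$ and $\hat m=(1+a)w$, and use the exact decoder. Then $\eps=P(a+a^2/2-\log(1+a))\le Pa^2$. On the other hand, $\cR\ge\min_O|(1+a)O-\Id|^2=Pa^2$. Hence $\cR\ge\eps$ in every dimension and for gaps of every size.

\textbf{Nonstationary variances do not suffice.} The earlier spatio-temporal iVAE methods discussed in \cite{Sipila25} rely on changing variances. However much the variances change, they cannot replace temporal dependence in Theorem~\ref{thm:main}.

\begin{proposition}
Let $z(u)\sim N(0,\mathrm{diag}(\sigma_1^2(u),\sigma_2^2(u)))$ be independent over a finite set of locations, with arbitrary positive variances, and let $x=z$. For every $\delta>0$ there is a $C^\infty$ diffeomorphism $g$ of $\R^2$ with the following property. With the encoder $g$, the decoder $g^{-1}$ and the true prior, the gap is at most $\delta$ at every location, and $|\mathrm{Cor}(y_i,z_j)|\le\delta$ for all $i,j$.
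\label{prop:unstable}
\end{proposition}

The map $g$ scrambles the signs of the components, which a variance model cannot detect. In the simulations of \cite{Sipila25}, iVAEar outperforms iVAE even when both are identifiable. The contrast between Theorem~\ref{thm:main} and Proposition~\ref{prop:unstable} offers one explanation.

\section{Conclusions and Discussion}

We have shown that, for regular latent processes with additive innovations, the ELBO of an autoregressive variational autoencoder controls the error of the recovered components. The bound is linear and dimension-free, and it allows arbitrary mixing, observation noise and an overestimated latent dimension. For Gaussian components under noiseless injective mixing, an optimal autoencoder with an underestimated dimension keeps the most predictable components.

The results have limitations. The isometry in Theorem~\ref{thm:main} may depend on the location. Theorem~\ref{thm:perm} aligns the permutation over a time window at one site, but not the signs, scales or shifts. The optima in Propositions~\ref{prop:attain} and~\ref{prop:curve} and Theorem~\ref{thm:reduction} are taken over unrestricted networks, and a Gaussian decoder with fixed variance need not reach them. The constant in Theorem~\ref{thm:main} is large and has not been optimized. We also do not show that gradient methods find a small gap.

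Two extensions remain open. One concerns priors whose covariance depends on past observations. The other concerns priors with a learned innovation density, for which the term $\nu$ may be removable.

\appendix

\section{Lemmas for the gap and for log-concave distributions}

The first lemma eliminates the decoder from the problem.

\begin{lemma}
Let $x^-\to S\to x\to y$ be a Markov chain with $I(S;x)<\infty$, and let $\eps<\infty$. Put $m=\E(y|S)$ and
\[
J(y)=h(y)-\tfrac12\|y-m\|^2-\tfrac d2\log2\pi .
\]
Then $h(y)$ is finite, and
\begin{align}
\eps\ge I(x^-;x)-J(y)+\tfrac12\|m-\hat m\|^2,
\label{eq:gap}
\end{align}
with equality if the decoder is the conditional law of $x$ given $y$.
\label{lem:gap}
\end{lemma}

\textit{Proof:} By the chain rule,
\[
\eps=\E\,\KL\bigl(P_{y|x^-}\|N(\hat m,\Id)\bigr)+I(x^-;x|y)+\E\,\KL\bigl(P_{x|y}\|\hat p(\cdot|y)\bigr).
\]
The first term is finite. Hence $\|y-\hat m\|<\infty$ by the Donsker--Varadhan inequality, and the term equals $-h(y|x^-)+\frac12\|y-\hat m\|^2+\frac d2\log2\pi$. The second term equals $I(x^-;x)-I(x^-;y)$, and $h(y)=h(y|x^-)+I(x^-;y)$ is finite. Finally, $\E(y|S,x^-)=m$ gives $\|y-\hat m\|^2=\|y-m\|^2+\|m-\hat m\|^2$. \qed

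The second lemma collects known facts. Part (iii) is obtained by the argument of \cite{CFM04}, where the case $\E\nabla g=0$ is treated.

\begin{lemma}
Let $\pi$ have density $e^{-\Phi}$ on $\R^P$, with $\Phi\in C^2$ and $\beta_+^{-1}\Id\preceq\nabla^2\Phi\preceq\beta_-^{-1}\Id$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\beta_-\Id\preceq\Cov(\pi)\preceq\beta_+\Id$.
\item The squared distance between the means of any law $\pi'$ and of $\pi$ is at most $2\beta_+\KL(\pi'\|\pi)$.
\item If $g$ and its weak gradient are in $L^2(\pi)$, then $\Var_\pi g\le\frac{\beta_+}2\bigl(\E_\pi|\nabla g|^2+|\E_\pi\nabla g|^2\bigr)$.
\end{enumerate}
\label{lem:lc}
\end{lemma}

\textit{Proof:} By \cite{BL76}, $\pi$ satisfies the Poincar\'e inequality with constant $\beta_+$. This gives the upper bound in (i). The lower bound is the Cram\'er--Rao inequality $\Cov(\pi)\succeq(\E_\pi\nabla^2\Phi)^{-1}$. Part (i) applies to all exponential tilts of $\pi$, so the centered log-Laplace transform of $\pi$ at $a$ is at most $\beta_+|a|^2/2$. The Donsker--Varadhan inequality then gives (ii).

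For (iii), let $\mathcal L=\Delta-\nabla\Phi\cdot\nabla$. The functions $\mathcal L\varphi$ with $\varphi\in C_c^\infty$ are dense among the centered functions in $L^2(\pi)$ \cite{CFM04}. Bochner's identity and the Poincar\'e inequality for each $\partial_i\varphi$ give
\[
\E(\mathcal L\varphi)^2\ge\E|\nabla^2\varphi|^2+\beta_+^{-1}\E|\nabla\varphi|^2\ge\beta_+^{-1}\bigl(2\|\nabla\varphi-\E\nabla\varphi\|^2+|\E\nabla\varphi|^2\bigr).
\]
Maximizing separately over the centered part and the mean of $\nabla\varphi$, we obtain
\[
\Var\,g=\sup_\varphi\bigl\{2\E\nabla g\cdot\nabla\varphi-\E(\mathcal L\varphi)^2\bigr\}\le\tfrac{\beta_+}2\|\nabla g-\E\nabla g\|^2+\beta_+|\E\nabla g|^2,
\]
which is (iii). \qed

We also use the following consequence of $\log a\le a-1$. For a positive definite matrix $\Sigma$,
\begin{align}
\tr(\Sigma-\Id)-\log\det\Sigma\ge|\Sigma^{1/2}-\Id|^2.
\label{eq:psi}
\end{align}

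\section{Proofs}

We write $\lesssim$ for an inequality that holds up to an absolute constant.

\subsection{Proof of Theorem 1}

Let $\cE=\eps+b+\nu$, which we may assume to be finite. Denote the two terms of $b$ by $b_1$ and $b_2$. Put
\[
k=\KL(P_\xi\|N(0,\Id))=\tfrac P2\log(2\pi e)-h(\xi).
\]
The logarithmic Sobolev inequality \cite{Gross75} gives $k\le\nu/2$. We use Lemma~\ref{lem:gap} with $S=w$, and write $m=m(w)$, $J=J(y)$ and $\Sigma=\Cov(y|w)$.

\textbf{Step 1. The code has nearly white innovations.} By the Markov property and the Gaussian upper bound for entropy,
\[
I(w;x)-I(x^-;x)=I(w;x|x^-)\le I(w;\zeta|x^-)=h(\zeta|x^-)-h(\xi)\le k+b_2/2 .
\]
Hence \eqref{eq:gap} gives
\begin{align}
I(w;x)-J+\tfrac12\|m-\hat m\|^2\le\cE.
\label{eq:s1}
\end{align}
Moreover,
\[
I(w;x)-J\ge I(w;y)-J=\E\,\KL\bigl(P_{y|w}\|N(m,\Id)\bigr)\ge\tfrac12\E\bigl[\tr(\Sigma-\Id)-\log\det\Sigma\bigr].
\]
Thus $\Sigma$ is almost surely invertible. Let $\eta=\Sigma^{-1/2}(y-m)$, which has mean zero and identity covariance given $w$. By \eqref{eq:psi},
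\begin{align}
\|y-m-\eta\|^2=\|\Sigma^{1/2}-\Id\|^2\le2\cE,\qquad\|m-\hat m\|^2\le2\cE.
\label{eq:white}
\end{align}

Let $\phi=\xi+\nabla\log p_\xi(\xi)$. It has mean zero and covariance $F-\Id$. We have $m(w)=\int\E(y|\zeta=a)\,p_\xi(a-w)\,da$. Testing against a function in $C_c^\infty$ and using Fubini's theorem shows that $m$ has the weak Jacobian
\[
G=\E\bigl((y-m)(\xi-\phi)^\top|w\bigr)=\Sigma^{1/2}(K-K'),\qquad K=\E(\eta\xi^\top|w),\quad K'=\E(\eta\phi^\top|w).
\]
The integrals converge absolutely because $y$ and the score are square-integrable and $e^{-V}$ is locally bounded below. The operator norms of $K$ and $K'$ are at most $1$ and $\sqrt L$, and $|K'|^2\le\nu$ by Bessel's inequality. Put $M=40(1+L)$. Since $G-K=(\Sigma^{1/2}-\Id)(K-K')-K'$, we get
\begin{align}
\|G-K\|^2\lesssim M\cE.
\label{eq:GK}
\end{align}

\textbf{Step 2. Localization.} Let $U=w+M^{-1/2}\xi'$, where $\xi'\sim N(0,\Id)$ is independent of everything else. Put
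\[
\beta_+=\frac1{M-L},\qquad\beta_-=\frac1{M+L+1},\qquad\text{so that}\quad\frac{\beta_-}{\beta_+}\ge\frac{39}{41},\quad\frac1M\le\beta_+\le\frac2M .
\]
For $a\in\R^P$, let $\pi_{U,a}$ be the law with density proportional to
\[
w\mapsto\exp\bigl(-V(w)-\tfrac M2|w-U|^2-\tfrac12|a-w|^2\bigr),
\]
and let $\bar\pi_{U,a}$ be its mean. This would be the law of $w$ given $U$ and $\zeta=a$ if $\xi$ were Gaussian. Lemma~\ref{lem:lc} applies, with these $\beta_\pm$, both to $P_{w|U}$ and to $\pi_{U,a}$. Let $e^{-\Psi_U}$ be the density of $P_{w|U}*N(0,\Id)$. Differentiation gives
\begin{align}
\nabla\Psi_U(a)=a-\bar\pi_{U,a},\qquad\nabla^2\Psi_U(a)=\Id-\Cov(\pi_{U,a})\preceq(1-\beta_-)\Id.
\label{eq:hess}
\end{align}
Comparing the law of $(U,w,\zeta)$ with its version for Gaussian $\xi$, the chain rule gives
\[
k=\E\,\KL(P_{\zeta|U}\|e^{-\Psi_U})+\E\,\KL(P_{w|U,\zeta}\|\pi_{U,\zeta}).
\]
Put $\delta=\E(w|U,\zeta)-\bar\pi_{U,\zeta}$. With Lemma~\ref{lem:lc}(ii), it follows that
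\begin{align}
\E\Psi_U(\zeta)\le h(\zeta|U)+k,\qquad\nabla\Psi_U(\zeta)=\E(\xi|U,\zeta)+\delta,\qquad\|\delta\|^2\le2\beta_+k.
\label{eq:ref}
\end{align}

Define the localized gap
\[
D=I(w;\zeta|U)-h(y|U)+\tfrac12\|y-m\|^2+\tfrac d2\log2\pi=I(w;\zeta|U)+I(U;y)-J.
\]
We claim that $D\le2\cE$. The Markov properties give
\[
I(U;y)\le I(U;x),\quad I(w;\zeta|U)=I(w;x|U)+I(w;\zeta|x,U),\quad I(U;x)+I(w;x|U)=I(w;x).
\]
So $D\le\cE+I(w;\zeta|x,U)$ by \eqref{eq:s1}. To bound the last term, let $\hat\zeta=\E(\zeta|x)$. The laws $\pi_{U,a}$ form an exponential family in $a$. Its log-partition function $A$ satisfies $\nabla A(a)=\bar\pi_{U,a}$ and $\nabla^2A\preceq\beta_+\Id$. Since $\pi_{U,\hat\zeta}$ depends only on $(x,U)$,
\begin{align*}
I(w;\zeta|x,U)&\le\E\,\KL(P_{w|U,\zeta}\|\pi_{U,\hat\zeta})\le k+\E\bigl[(\zeta-\hat\zeta)\cdot w-A(\zeta)+A(\hat\zeta)\bigr]\\
&\le k+\E\,(\zeta-\hat\zeta)\cdot\delta+\beta_+b_1/2\le2k+\beta_+b_1\le\cE .
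\end{align*}
This proves the claim.

\textbf{Step 3. Comparison with a local isometry.} Since $d\ge P$, there is a measurable polar decomposition $\E(K|U)=O_UQ_U$. Here $O_U$ has orthonormal columns and $0\preceq Q_U\preceq\Id$. Put
\[
c_U=\E(y-O_U\zeta|U),\qquad v=y-c_U-O_U\zeta,\qquad\bar v=\E(v|U,w)=m-c_U-O_Uw .
\]
We bound $h(y|U)$ by a cross-entropy. Under the reference density, $O_U^\top(y-c_U)$ has density $e^{-\Psi_U}$, and the part of $y-c_U$ orthogonal to the range of $O_U$ is an independent standard Gaussian. This gives
\begin{align*}
h(y|U)&\le\E\Psi_U(\zeta+O_U^\top v)+\tfrac12\bigl(\|v\|^2-\|O_U^\top v\|^2\bigr)+\tfrac{d-P}2\log2\pi\\
&\le h(\zeta|U)+k+\E\,(\xi+\delta)\cdot O_U^\top v+\tfrac12\|v\|^2-\tfrac{\beta_-}2\|O_U^\top v\|^2+\tfrac{d-P}2\log2\pi .
\end{align*}
The second line uses Taylor's formula with \eqref{eq:hess} and \eqref{eq:ref}, and the conditional independence of $v$ and $\xi$ given $(U,\zeta)$. Next, $y-m=O_U\xi+v-\bar v$, and $\xi$ is independent of $(U,w)$. Hence
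\[
\|y-m\|^2=P+2\E\,\xi\cdot O_U^\top v+\|v\|^2-\|\bar v\|^2,\qquad I(w;\zeta|U)=h(\zeta|U)+k-\tfrac P2\log(2\pi e).
\]
When these relations are inserted into $D$, all terms that involve $P$ or $d$ cancel, and so does $\E\,\xi\cdot O_U^\top v$. What remains is
\[
\beta_-\|O_U^\top v\|^2\le2D+\|\bar v\|^2+2\|\delta\|\,\|O_U^\top v\| .
\]
We solve this quadratic inequality, using $D\le2\cE$ and $\|\delta\|^2/\beta_-\le\frac{41}{39}\cE$. The result is
\begin{align}
\sqrt{\beta_-}\,\|O_U^\top v\|\le\|\bar v\|+5\sqrt{\cE}.
\label{eq:key}
\end{align}

\textbf{Step 4. The local error is small.} Let $r=\|O_U^\top\eta-\xi\|$, so that $r^2=2\E\,\tr(\Id-Q_U)$. Since $|K|^2\le P$ and $0\preceq Q_U\preceq\Id$,
\begin{align}
\|K-O_U\|^2\le r^2,\qquad\|\E(K|U)-O_U\|^2=\E\,\tr(\Id-Q_U)^2\le r^2/2 .
\label{eq:K}
\end{align}
Given $U$, the function $\bar v$ of $w$ is centered and has Jacobian $G-O_U$. Apply Lemma~\ref{lem:lc}(iii) to each of its coordinates. With \eqref{eq:K} and the triangle inequality,
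\[
\|\bar v\|\le\sqrt{\beta_+}\Bigl(\tfrac12\|G-O_U\|^2+\tfrac12\|\E(G|U)-O_U\|^2\Bigr)^{1/2}\le\sqrt{\beta_+}\Bigl(\tfrac{\sqrt3}2\,r+\|G-K\|\Bigr).
\]
On the other hand, \eqref{eq:white} gives
\[
\|O_U^\top v\|\ge\|O_U^\top(v-\bar v)\|=\|O_U^\top(y-m)-\xi\|\ge r-\sqrt{2\cE}.
\]
Insert both bounds into \eqref{eq:key} and divide by $\sqrt{\beta_+}$. Since $\sqrt{39/41}-\sqrt3/2>1/10$, the multiple of $r$ on the right is absorbed by the left side. Using \eqref{eq:GK} and \eqref{eq:K}, we obtain
\begin{align}
r^2\lesssim M\cE,\qquad\|G-O_U\|^2\lesssim M\cE.
\label{eq:local}
\end{align}

\textbf{Step 5. The local isometries agree.} Let $g(w)$ be an entry of $G$. Then $\nabla_U\E(g|U)=M\,\Cov(w,g|U)$. By Lemma~\ref{lem:lc}(i), the squared norm of this gradient is at most $M^2\beta_+\Var(g|U)\le2M\,\Var(g|U)$. Poincar\'e constants add under convolution, so the law of $U$ has Poincar\'e constant at most $\kappa+1/M$. Summing over the entries gives
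\[
\|\E(G|U)-\E G\|^2\le2(1+\kappa M)\,\|G-\E(G|U)\|^2\le2(1+\kappa M)\,\|G-O_U\|^2 .
\]
Also $\|\E(G|U)-O_U\|\le\|G-O_U\|$. Let $O$ be a matrix with orthonormal columns that is nearest to $\E G$. Then $|O_U-O|\le2|O_U-\E G|$, and \eqref{eq:local} yields
\[
\|O_U-O\|^2+\|G-O\|^2\lesssim(1+\kappa M)M\cE .
\]
Put $c=\E y-O\,\E w$. The Poincar\'e inequality for $w$ extends to weak gradients by approximation, and $\eta$ has identity covariance given $(U,w)$. Therefore
\[
\|m-c-Ow\|^2\le\kappa\|G-O\|^2,\qquad\|O^\top(y-m)-\xi\|\le\sqrt{2\cE}+r+\|O_U-O\| .
\]
Finally,
\[
O^\top(y-c)-\zeta=\bigl(O^\top(y-m)-\xi\bigr)+O^\top(m-c-Ow),
\]
and $\|\hat m-m\|^2\le2\cE$. Hence $\cR\lesssim(1+\kappa)(1+\kappa M)M\cE\lesssim(1+\kappa)^2(1+L)^2\cE$. \qed

\subsection{Proof of Proposition 1}

Appending independent standard Gaussian coordinates to the code does not change the gap, so we may take $d=P$. In case (i), the choice $y=\zeta$, $\hat m=w$ with the exact decoder has gap $\KL(P_\xi\|N(0,\Id))\le\nu/2$.

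In case (ii), draw $y$ from the conditional law of $\zeta$ given $x$. Take $\hat m=\E(w|x^-)$, and use the true conditional law of $x$ given $\zeta$ as the decoder. Then \eqref{eq:gap} is an equality, $h(y)=h(\zeta)=I(w;\zeta)+\frac P2\log(2\pi e)$, and $I(x^-;x)\le I(w;\zeta)$. Therefore
\[
2\eps\le\|y-\hat m\|^2-P=2\E\,\xi\cdot(y-\zeta)+\|(y-\zeta)+(w-\hat m)\|^2 .
\]
The last term is at most $4b_1+2b_2\le4b$. Let $Q=\Cov(\zeta)^{-1}$. We have $\E(\xi|\zeta,y)=Q(\zeta-\E\zeta)$, and the pair $(\zeta,y)$ is exchangeable. Thus $2\E\,\xi\cdot(y-\zeta)=-\E(y-\zeta)^\top Q(y-\zeta)\le0$. \qed

\subsection{Proof of Theorem 2}

After a shift and a rotation, $w\sim N(0,\Lambda)$ with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_P)$. Put $J_*=\frac12\log\det(\Id+\Lambda)$, so that $I(x^-;x)=J_*+\eps_*$. We may assume that $\eps<\infty$. Lemma~\ref{lem:gap} with $S=(w,n^-)$ gives
\[
\eps-\eps_*\ge D:=J_*-J(y).
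\]
The choice $y=\zeta$, $\hat m=w$ with the exact conditional law as decoder has $\eps=\eps_*$. We include the independent randomness of the encoder in $n$, which does not affect (iii). Then $y$ is a function of $(\zeta,n)$.

\textbf{Step 1. The optimum.} Let $\lambda=\lambda_P$. Using additional randomness, write $w=U+\tilde w$ with independent $U\sim N(0,\Lambda-\lambda\Id)$ and $\tilde w\sim N(0,\lambda\Id)$. Then $\zeta=U+\sqrt{1+\lambda}\,\tilde\zeta$, where $\tilde\zeta=(\tilde w+\xi)/\sqrt{1+\lambda}$ is standard Gaussian and independent of $U$. With $\bar y=\E(y|U)$,
\begin{align*}
I(U;y)&\le I(U;\zeta)=J_*-\tfrac P2\log(1+\lambda),\\
h(y|U)&\le\tfrac P2\log\bigl(2\pi(1+\lambda)\bigr)+\frac{\|y-\bar y\|^2}{2(1+\lambda)} .
\end{align*}
Adding these and using $\|y-m\|^2=\|y-\bar y\|^2-\|m-\bar y\|^2$, we obtain
\[
2D\ge\rho\|y-\bar y\|^2-\|m-\bar y\|^2 .
\]
Decompose $y-\bar y=y_1+y_2+y_3$ orthogonally. Here $y_3=y-\E(y|\zeta)$, while $y_1$ and $y_2$ are the parts of $\E(y|\zeta)$ of Hermite degree one and at least two in $\tilde\zeta$, for fixed $U$. The vector $m-\bar y$ is the sum of the conditional expectations of $y_1,y_2,y_3$ given $(U,\tilde w,n^-)$.

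By Mehler's formula, the first two conditional expectations are orthogonal functions of $(U,\tilde w)$. Their squared norms are $\rho\|y_1\|^2$ and at most $\rho^2\|y_2\|^2$. The third has mean zero given $(U,\tilde w)$, so it is orthogonal to both. Its squared norm is at most $\rho_*\|y_3\|^2$, by (iii) applied for fixed $(U,\tilde w,\xi)$. Hence
\begin{align}
2D\ge\Gamma\bigl(\|y_2\|^2+\|y_3\|^2\bigr),\qquad\Gamma=\rho-\max\{\rho^2,\rho_*\}\in[0,1/4].
\label{eq:margin}
\end{align}
In particular, $J(y)\le J_*$ for every square-integrable code of finite entropy. This proves that the minimal gap is $\eps_*$. From now on let $\Gamma>0$.

\textbf{Step 2. The code is nearly affine.} Write $y=c+G\zeta+g(\zeta)+y_3$, where $G$ is a constant matrix and $g$ contains the Hermite degrees at least two in $\zeta$. Then $y_2$ is the part of $g(\zeta)$ of degree at least two in $\tilde\zeta$. Put $\vartheta_i=(1+\lambda)/(1+\lambda_i)\ge\vartheta_1$. The standardized $\zeta_i$ equals $\sqrt{\vartheta_i}\,\tilde\zeta_i+\sqrt{1-\vartheta_i}\,U_i'$, where $U_i'$ is the standardized $U_i$ and the second term is absent if $\vartheta_i=1$. The orthonormal Hermite polynomials satisfy
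\[
H_l\bigl(\sqrt\vartheta\,a+\sqrt{1-\vartheta}\,a'\bigr)=\sum_{j=0}^l\Bigl[\tbinom lj\vartheta^j(1-\vartheta)^{l-j}\Bigr]^{1/2}H_j(a)H_{l-j}(a').
\]
So products of Hermite polynomials with different multi-indices expand into disjoint sets of orthonormal functions of $(\tilde\zeta,U')$. Consider a product of total degree $l\ge2$. The squared norm of its part of degree at least two in $\tilde\zeta$ is the probability of at least two successes in $l$ independent trials, each with success probability at least $\vartheta_1$. This is at least $\vartheta_1^2$. Thus $\|y_2\|^2\ge\vartheta_1^2\|g\|^2$. By \eqref{eq:margin}, the residual $v=y-c-G\zeta$ satisfies
\[
\|v\|^2\le D':=\frac{2D}{\Gamma\vartheta_1^2}.
\]

\textbf{Step 3. The linear part is nearly orthogonal.} Let $\Sigma=\Cov(y-m)$. It is invertible because $h(y|S)$ is finite. Applying $J\le J_*$ to $\Sigma^{-1/2}y$ and using \eqref{eq:psi} gives $|\Sigma^{1/2}-\Id|^2\le2D\le D'/4$.

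Since $\E(\xi|\zeta,n)$ is linear in $\zeta$, the residual $v$ is uncorrelated with $\xi$. From $y-m=G\xi+v-\E(v|S)$ we therefore get $\Sigma\succeq GG^\top$ and $\tr(\Sigma-GG^\top)\le D'$. Let $p_i\ge g_i$ be the ordered singular values of $\Sigma^{1/2}$ and $G$. Then $\sum_i(p_i-g_i)^2\le\sum_i(p_i^2-g_i^2)\le D'$. The orthogonal polar factor $O$ of $G$ thus satisfies $|G-O|\le\frac32\sqrt{D'}$, and
\[
\|y-c-O\zeta\|^2=\|v\|^2+\|(G-O)\zeta\|^2\le\tfrac{13}4(1+\lambda_1)D'.
\]
This implies \eqref{eq:reduction}. \qed

\subsection{Proof of Proposition 2}

For $d\ge P$, the construction in Proposition~\ref{prop:attain}(i) has gap zero. For $d<P$, apply Theorem~\ref{thm:reduction} with the first $d$ components as the signal and the others as the nuisance. Then $\eps_*=\frac12\sum_{i>d}\log(1+\lambda_i)$. By Mehler's formula, condition (iii) holds with the largest squared canonical correlation, $\rho_*=\lambda_{d+1}/(1+\lambda_{d+1})$. \qed

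\subsection{Proof of Theorem 3}

\textbf{Step 1.} Let $O_t$ attain the minimum in $\cR_t$. It is orthogonal because $d=P$. Let $A_t$ be the diagonal matrix with entries $\gamma_{i,1}(s,t)\sigma_i(s,t-1)/\sigma_i(s,t)$, and write $B_t=B_{t,1}$. Since $\xi_{t-1}$ is independent of earlier times,
\[
\E(w_t\xi_{t-1}^\top)=A_t,\qquad\E(\hat m_t\xi_{t-1}^\top)=B_t\,\E(y_{t-1}\xi_{t-1}^\top).
\]
Apply Bessel's inequality to the second term of $\cR_t$ and to the first term of $\cR_{t-1}$. This gives
\[
\delta_t:=|O_tA_t-B_tO_{t-1}|\le\sqrt{\cR_t}+\alpha^{-1}\sqrt{\cR_{t-1}},\qquad Q:=\sum_{t=1}^T\delta_t^2\le4\alpha^{-2}\sum_{t=0}^T\cR_t .
\]
Let $\hat a_{j,t}=|(B_t)_{jj}|$, and let $N_t$ be the matrix of absolute values of the entries of $O_t$. The inequality $|(X^\top X)^{1/2}-(Y^\top Y)^{1/2}|\le\sqrt2\,|X-Y|$ of \cite{Araki81}, with $X=O_tA_t$ and $Y=B_tO_{t-1}$, gives
\begin{align}
\sum_{i,j}(a_{i,t}-\hat a_{j,t})^2(N_{t-1})_{ji}^2\le2\delta_t^2 .
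\label{eq:comm}
\end{align}
Taking absolute values entrywise in the definition of $\delta_t$ gives
\[
\sum_{i,j}\bigl(a_{i,t}(N_t)_{ji}-\hat a_{j,t}(N_{t-1})_{ji}\bigr)^2\le\delta_t^2 .
\]
Together, these bounds imply $|N_t-N_{t-1}|\le3\delta_t/\alpha$. Hence $|N_t-N_0|^2\le9T\alpha^{-2}Q$.

\textbf{Step 2.} Replace $N_{t-1}$ by $N_0$ in \eqref{eq:comm} and average over $t$. We get
\[
\sum_{i,j}(N_0)_{ji}^2\,\frac1T\sum_{t=1}^T(a_{i,t}-\hat a_{j,t})^2\le22\,T\alpha^{-4}Q .
\]
By (ii), for each $j$ the inner average is below $\Delta^2/4$ for at most one $i$. The squared entries of $N_0$ sum to one in each row and column. Therefore
\[
\sum_j\Bigl(1-\max_i(N_0)_{ji}^2\Bigr)\le Q':=88\,T\alpha^{-4}\Delta^{-2}Q .
\]
Rows whose maximum exceeds $1/2$ attain it in distinct columns. Extend this matching to a permutation matrix $\Pi$. Each remaining row contributes at least $1/2$ to the sum, so $|N_0-\Pi|^2\le4Q'$. Consequently $|N_t-\Pi|^2\lesssim Q'$ for all $t$.

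Let $\Pi_t$ be $\Pi$ with the signs of the corresponding entries of $O_t$. Then $|O_t-\Pi_t|=|N_t-\Pi|$. Since $\Cov(\zeta_t)\preceq(1+\kappa)\Id$, the choice $c_t=\E(y_t-\Pi_t\zeta_t)$ gives
\[
\|y_t-c_t-\Pi_t\zeta_t\|^2\lesssim\cR_t+(1+\kappa)Q'.
\]
Theorem~\ref{thm:main} now yields \eqref{eq:perm}. Finally, each coordinate of $\zeta_t$ has variance at least one. For each matched pair, $1-|\mathrm{Cor}|\le1-\mathrm{Cor}^2$ is therefore at most the mean squared error of that pair. \qed

\subsection{Proof of Theorem 4}

We combine a standard exponential moment argument, see \cite{GM20}, with the Gaussian H\"older inequality of \cite{CDP15}. Under our assumption on the covariance, the latter states that $\E\prod_ug_u(Z_u)\le\prod_u(\E\,g_u(Z_u)^p)^{1/p}$ for nonnegative measurable $g_u$.

Put $\chi(a)=e^{-a}-1+a$ and $\eta=1/(B+2)$. For all real $a$,
\[
\chi(\eta a)\le\tfrac\eta2\chi(a)+\eta(a-B)_+ .
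\]
For $a\le0$, this follows from $\chi(\eta a)\le\eta^2\chi(a)$. For $0\le a\le B$, it follows from $a^2/(2+a)\le\chi(a)\le a^2/2$. For $a>B$, it follows from the case $a=B$ and $0\le\chi'\le1$ on $[0,\infty)$.

The ELBO is at most the conditional log-density of the model. Hence $\E e^{-\ell_{u,\theta}}\le1$, and so $\E\chi(\ell_{u,\theta})\le\E\ell_{u,\theta}=\eps_u(\theta)$. It follows that
\[
\log\E e^{-\eta\ell_{u,\theta}}\le-\tfrac\eta2\eps_u(\theta)+\eta\,\E(\ell_{u,\theta}-B)_+ .
\]
With $\bar\ell_\theta=N^{-1}\sum_u\ell_{u,\theta}$, the Gaussian H\"older inequality gives
\[
\E\exp\Bigl(\frac{\eta N}p\bigl(\tfrac12\bar\eps(\theta)-\tau-\bar\ell_\theta\bigr)\Bigr)\le1 .
\]
Summing over $\theta$ and applying Jensen's inequality, we obtain
\[
\E\bigl[\tfrac12\bar\eps(\hat\theta)-\tau-\bar\ell_{\hat\theta}\bigr]\le\frac{p\log|\Theta|}{\eta N}.
\]
Since $\hat\theta$ minimizes $\bar\ell_\theta$, we have $\E\bar\ell_{\hat\theta}\le\min_\theta\bar\eps(\theta)$, and \eqref{eq:sample} follows. \qed

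\subsection{Proof of Proposition 3}

For $n\ge2$, choose a smooth function $\varphi_n$ on $[0,\infty)$ that equals $j\pi$ on $[j/n,(j+1)/n-1/n^2]$ for $j=0,1,\dots$. Let $g_n$ rotate $z$ by the angle $\varphi_n(|z|)$. This is an odd $C^\infty$ diffeomorphism that preserves area and $|z|$. It equals $(-1)^{\lfloor n|z|\rfloor}z$ outside a union $S_n$ of annuli, and $\E(|z|^2;z\in S_n)\to0$.

Fix a location, and let $\Sigma$ be the covariance of $z$ there. The gap is
\[
\tfrac12\E\bigl(g_n(z)^\top\Sigma^{-1}g_n(z)-z^\top\Sigma^{-1}z\bigr).
\]
The integrand vanishes outside $S_n$ and is bounded by a constant times $|z|^2$, so the gap tends to zero. For the same reason $\Cov(g_n(z))\to\Sigma$. Finally,
\[
\E\,g_n(z)z^\top=\E\,(-1)^{\lfloor n|z|\rfloor}zz^\top+o(1)\to0,
\]
by the Riemann--Lebesgue lemma for periodic functions of mean zero, applied in the radial variable. As there are finitely many locations, $g=g_n$ has the required property for large $n$. \qed

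\end{document}
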